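\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cD{\mathcal D}\def\cE{\mathcal E}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cI{\mathcal I}
\def\cJ{\mathcal J}\def\cK{\mathcal K}\def\cM{\mathcal M}\def\cN{\mathcal N}
\def\cP{\mathcal P}\def\cQ{\mathcal Q}\def\cR{\mathcal R}\def\cS{\mathcal S}
\def\cT{\mathcal T}\def\cU{\mathcal U}\def\cV{\mathcal V}\def\cW{\mathcal W}
\def\cX{\mathcal X}\def\cY{\mathcal Y}\def\cZ{\mathcal Z}
\def\EE{\mathbb E}\def\RR{\mathbb R}
\newcommand{\row}[1]{\|#1\|_{2,\infty}}

\begin{document}
\title{A Short Recovery Proof for Low-tubal-rank\\ Alternating Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
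\maketitle

\begin{abstract}
Liu, Aeron, Aggarwal and Wang stated a recovery guarantee for Tubal-Alt-Min, an algorithm that completes a tensor of approximately low tubal-rank from random entries. We prove the guarantee with four short lemmas, quoting only the matrix Bernstein inequality and the Davis--Kahan theorem. The statement needs one correction: two flatness bounds, asserted in the original proof, must be assumed. We show that the theorem is false without them. With them we obtain the stated error, success probability and sampling complexity, for rectangular and noisy tensors with tubes of any length. The dependence on the spectral gap improves from $\gamma^{-5}$ to $\gamma^{-3}$. The median in the algorithm is taken over Fourier coefficients. For a median taken in the original domain we prove only a weaker bound.
\end{abstract}

\section{Introduction}

Videos, seismic records and other three-way arrays often have low rank at each frequency of their third mode. The low-tubal-rank model \cite{KM} expresses this property, and tensor completion uses it to fill in missing entries. Convex relaxation solves the completion problem with few samples \cite{ZA,Lu}, but computes many singular value decompositions.

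Alternating minimization stores two thin factors and fits them in turn. For matrices it was analyzed by Jain, Netrapalli and Sanghavi \cite{JNS} and, with noise and fewer samples, by Hardt \cite{Hardt}. See \cite{Gu} for inexact updates and further references. Liu, Aeron, Aggarwal and Wang \cite{LAAW} carried Hardt's algorithm and proof over to tensors, in an appendix of twenty-one lemmas. We know of no other proof of their main theorem. Later work on the model treats other procedures, such as scaled gradient descent \cite{Wu} and the debiasing of an accurate initial estimate \cite{SLC}.

A proof has two obstacles to overcome. The iterates must stay incoherent, which \cite{Hardt,LAAW} arrange through a smoothed analysis of the QR factorization. Also, the least squares error must be small at \emph{every} frequency. This does not follow from the matrix theory, because the circular matrix of a tensor repeats each sample $k$ times, where $k$ is the tube length. Our contributions are as follows.

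First, we remove the smoothed analysis. We describe an iterate by the basis $\cU*\Theta+\cE$ of its span, where $\cU$ and $\Theta$ come from the t-SVD of the target. One identity for the update of $\cE$ gives both convergence and incoherence. With high probability the algorithm never smooths and never truncates.

Secondly, we control each frequency by symmetry. The law of the sample is invariant under cyclic shifts of the tubes. Averaging over these shifts reduces the error at one frequency to the norm of a single random matrix, with no loss of a factor $k$.

Thirdly, we identify a missing hypothesis in \cite[Theorem 1]{LAAW} and show by counterexamples that it cannot be omitted.

Several ingredients are borrowed. The view of least squares as a noisy power step, and the use of row-wise bounds for incoherence, come from \cite{JNS}. The median, the tangent as a potential, and the separation of an iterate into a part in the true subspace and a remainder come from \cite{Hardt}. Weighting the error by the singular values is in the spirit of \cite{TMC}. The second moment bound for sampled regression is standard \cite{DMM}. The initialization is analyzed by the leave-one-out method, as in \cite{AFWZ}.

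Section II fixes notation and Section III specifies the algorithm. Section IV discusses the correction and states the theorem. Section V concludes, and the Appendix contains the proofs.

\section{Notations and Preliminaries}

The unknown tensor has size $m\times n\times k$. Put $d=\max(m,n)\ge2$ and $\lambda=\log(kd)$. The letter $C$ denotes a sufficiently large absolute constant, and $\lesssim$ hides an absolute constant.

\subsection{Low-tubal-rank Tensor Model}

The unnormalized DFT along the tubes of a real tensor $\cA$ gives its \emph{Fourier slices} $\widetilde A_0,\dots,\widetilde A_{k-1}$. The t-product multiplies corresponding Fourier slices, and we write it as $\cA\cB$ from now on. The transpose $\cA^\dagger$ takes their conjugate transposes. The identity $\cI$, inverses, the QR factorization and the t-SVD are also defined slice by slice \cite{KM}. A tensor $\cX$ is \emph{orthonormal} if $\cX^\dagger\cX=\cI$. Two tensors have the \emph{same span} if they differ by an invertible right factor.

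We write $\|\cA\|_F$ for the Frobenius norm, $\|\cA\|_\infty$ for the largest modulus of an entry, and
\[
\|\cA\|=\max_f\|\widetilde A_f\|,\qquad \row{\cA}=\max_i\|\cA(i,:,:)\|_F .
\]
The coherence of an orthonormal $\cX\in\RR^{m\times r\times k}$ is $\mu(\cX)=\frac mr\row{\cX}^2$.

\subsection{Circulant Algebra}

Replacing each tube of $\cA$ by its $k\times k$ circulant gives the \emph{circular matrix} $A^c$. This map respects products and transposes, and $A^c$ is unitarily equivalent to the block diagonal matrix of the $\widetilde A_f$. Hence $\|\cA\|=\|A^c\|$ and
\[
\|\cA\|_F^2=\frac1k\|A^c\|_F^2=\frac1k\sum_f\|\widetilde A_f\|_F^2,
\]
while $\row{\cA}$ is the largest row norm of $A^c$. We use the following consequences without comment:
\begin{itemize}
\item $\|\cA\cB\|_\bullet\le\|\cA\|_\bullet\|\cB\|$ for the spectral, Frobenius and $(2,\infty)$ norms;
\item $\|\cA\cB\|_F\le\|\cA\|\|\cB\|_F$;
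\item $\|\cA\|_F\le\sqrt r\,\|\cA\|$ if $\cA$ has $r$ lateral slices.
\end{itemize}

\section{Problem Statement and Algorithm}

\subsection{Problem Statement}

Write $\cT=\cM+\cN$, where $\cM=\cU\Theta\cV^\dagger$ is the t-SVD of $\cT$ truncated at tubal-rank $r$. Thus $\Theta^\dagger=\Theta$, $\cU^\dagger\cN=0$ and $\cN\cV=0$. Define
\[
\sigma=\|\Theta^{-1}\|^{-1},\qquad \gamma=1-\|\cN\|/\sigma ,
\]
and assume that both are positive. These are $\overline\sigma_{rk}$ and $\gamma_{rk}$ in \cite{LAAW}. Note that $\sqrt r\,\sigma\le\|\cT\|_F$.

Each index belongs to $\Omega$ independently with probability $p$, and $\cP_\Omega$ sets the other entries to zero. The task is to estimate $\cM$ from $\cP_\Omega(\cT)$.

\subsection{The Alternating Minimization Algorithm}

Tubal-Alt-Min takes the rank $r$, a number of rounds $L$ and a coherence threshold $\mu_0$.
\begin{enumerate}
\item Split $\Omega$ into $\Omega_0$ and $\Omega_+$. Split $\Omega_+$ into $2L$ sets, so that each call of MedianLS has its own.
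\item Compute $\cX_0$ by Initialize from $\Omega_0$.
\item For $\ell=1,\dots,L-1$, set
\[
\cY_\ell=\text{SmoothQR}(\text{MedianLS}(\cT,\cX_{\ell-1})),\qquad
\cX_\ell=\text{SmoothQR}(\text{MedianLS}(\cT^\dagger,\cY_\ell)).
\]
\item Output $\widehat\cX=\cX_{L-1}$ and $\widehat\cY=\text{MedianLS}(\cT,\cX_{L-1})$.
\end{enumerate}

\subsection{Key Routines}

\subsubsection{Split}
To split a sample of rate $p$ into $s$ sets, define $p'\ge p/s$ by $1-(1-p')^s=p$. Give each sampled index $s$ independent Bernoulli$(p')$ membership bits, conditioned on not all being zero. The resulting sets are independent samples of rate $p'$.

\subsubsection{Initialize}
Take the $r$ leading left singular slices of $\cP_{\Omega_0}(\cT)$ and multiply on the right by a random orthonormal $r\times r\times k$ tensor. Rescale any tube of norm greater than $\sqrt{8\mu_0(\log d)/d}$, and orthonormalize.

\subsubsection{MedianLS}
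Split the given sample into $t=\lceil3\log_2(kd)\rceil$ sets. On each set $\Omega'$ minimize $\|\cP_{\Omega'}(\cT-\cX\cY^\dagger)\|_F$ over $\cY$. Return the tensor whose Fourier coefficients are the medians of those of the $t$ minimizers, real and imaginary parts being treated separately. For even $t$, average the two middle values. The median commutes with conjugation, so the result is real.

\subsubsection{SmoothQR}
Return the orthonormal factor $\text{QR}(\cY)$ if its coherence is at most $\mu_0$. Otherwise add Gaussian noise and try again, as in \cite[Alg.~6]{LAAW}. The second case will not occur, so its details do not matter.

\begin{remark}\label{rem:conv}
This is \cite[Alg.~2]{LAAW} with three conventions. (i) The last factor is not orthonormalized. The printed pseudo-code returns two orthonormal tensors, whose product cannot reflect the scale of $\cT$. (ii) Every update uses fresh samples. The analysis in \cite{LAAW} assumes both (i) and (ii). (iii) The median is applied to the Fourier coefficients, which are the unknowns of the least squares routine in \cite[Section III-D]{LAAW}, and $t$ involves $kd$ in place of $n$. Remark~\ref{rem:median} treats the median in the original domain.
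\end{remark}

\section{Performance of the Algorithm}

\subsection{Why a Flatness Hypothesis is Needed}

Theorem 1 of \cite{LAAW} assumes
\begin{equation}\label{eq:noise}
\row{\cN}^2\le\frac{\mu_N}{n}\sigma^2,\qquad \|\cN\|_\infty\le\frac{\mu_N}{d}\|\cT\|_F ,
\end{equation}
and sets $\mu^*=\max\{\mu(\cU),\mu_N,\lambda\}$. It claims an error of at most $\frac32\epsilon\|\cT\|_F$ at the sampling rate \eqref{eq:p} below, with $\mu^*$ in place of $\mu$ and $\gamma^5$ in place of $\gamma^3$.

No algorithm achieves this. Take $k=r=1$ and $\cT=uv^\top$, where $u$ is a normalized vector of random signs. The claimed rate is $\mathrm{polylog}(d)/d$. If $m=n$ and $v=e_1$, almost none of the signs are observed. If $m=\lceil\sqrt n\rceil$ and $v$ is also a normalized random sign vector, most columns contain no sample.

The original proof, written for symmetric tensors, uses the bounds
\begin{equation}\label{eq:flat}
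\row{\cT}^2,\ \row{\cT^\dagger}^2\le\frac{\mu r}{d}\|\cT\|_F^2,\qquad
\|\cT\|_\infty\le\frac{\mu r}{d}\|\cT\|_F .
\end{equation}
They are asserted, with $\mu=\mu(\cU)$, at the start of the proof of \cite[Lemma 8]{LAAW}. We call \eqref{eq:flat} \emph{flatness}. Even for symmetric tensors it does not follow from incoherence, because $\mu(\cU)$ only controls an average over the frequencies. Nor can it be dropped in that case.

\begin{proposition}\label{prop:counter}
For even $n$ there are symmetric $n\times n\times n$ tensors with $r=\mu(\cU)=\mu(\cV)=\mu_N=1$ and $\gamma=\frac12$ that have the following property. Let $\epsilon=n^{-3/4}$, $L=O(\log n)$ and $\mu_0\ge32$, and let $p$ be any fixed positive multiple of the rate claimed in \cite{LAAW}. Then the error of the algorithm of Section III exceeds $\frac32\epsilon\|\cT\|_F$ with probability $1-o(1)$.
\end{proposition}

The proof is in Appendix F. The recovery proof does not use it.

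\subsection{Sampling Complexity and Recovery Error}

\begin{theorem}\label{thm:main}
Let $\cT$ satisfy \eqref{eq:flat} and let $0<\epsilon<1$. Run Tubal-Alt-Min with $L=1+\lceil\gamma^{-1}\log(3d/\epsilon)\rceil$ and $\mu_0\ge16\mu r\|\cT\|_F^2/\sigma^2$. If
\begin{equation}\label{eq:p}
p\ge C\,\frac{r^2\mu\left(\|\cM\|_F^2+\|\cN\|_F^2/\epsilon^2\right)\log(d/\epsilon)\log^2(kd)}{\gamma^3\sigma^2d},
\end{equation}
then $\|\widehat\cX\widehat\cY^\dagger-\cM\|_F\le\epsilon\|\cT\|_F$ with probability at least $1-2L/d^2$.
\end{theorem}

Thus the claim of \cite{LAAW} holds once $\mu^*$ is large enough for \eqref{eq:flat}, and its other incoherence hypotheses are then unnecessary. Appendix B deduces Theorem~\ref{thm:main} from the sharper Theorem~\ref{thm:general}.

\begin{remark}
Flatness follows from incoherence at each frequency, the form of incoherence used in \cite{SLC}. Suppose that all rows of all $\widetilde U_f$ and $\widetilde V_f$ have squared norm at most $\nu r/d$. Then
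\[
\|\cM(i,:,:)\|_F^2\le\frac{\nu r}{dk}\sum_f\|\widetilde\Theta_f\|^2\le\frac{\nu r}d\|\cM\|_F^2,\qquad
\|\cM\|_\infty\le\frac{\nu r}{dk}\sum_f\|\widetilde\Theta_f\|\le\frac{\nu r}d\|\cM\|_F ,
\]
and likewise for $\cM^\dagger$. If $\cN$ and $\cN^\dagger$ satisfy \eqref{eq:noise} with $\mu_N=\nu$ and denominator $d$, then \eqref{eq:flat} holds with $\mu=4\nu$. In particular, flatness costs nothing in the symmetric matrix setting of \cite{Hardt}.
\end{remark}

\begin{remark}
Let $m=n$, and let the hypotheses of \cite{LAAW} hold for both $\cT$ and $\cT^\dagger$. Then Theorem~\ref{thm:general} applies with $\rho^2=\mu^*r/n$ and any $\mu_0\ge16\mu^*r$, which covers the threshold chosen in \cite[Theorem 3]{LAAW}. If \eqref{eq:flat} holds with $\mu=\mu^*$, take $\Lambda=\|\cT\|_F$, and \eqref{eq:p} suffices. Without flatness, take $\Lambda=\|\cM\|+\|\cT\|_F$. It then suffices to add $C\mu^*r\lambda\|\cM\|^2/(\gamma^2\sigma^2n)$ to that rate.
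\end{remark}

\section{Conclusions}

The guarantee for Tubal-Alt-Min rests on a suitable basis for the iterates and on the shift invariance of the sample. Once flatness is assumed, it holds with the sampling complexity stated in \cite{LAAW}, and neither smoothing nor truncation plays a role. We leave open whether the same rate suffices when the median is taken in the original domain.

\appendix

The proof maintains one invariant, that the current iterate is \emph{good}. A good iterate is incoherent and leaves a small residual (Lemma~\ref{lem:good}). The first iterate is good (Lemma~\ref{lem:init}). At a good iterate, MedianLS is a power step with a small error (Lemma~\ref{lem:ls}). Such a step preserves goodness and contracts the error (Lemma~\ref{lem:step}). Lemmas~\ref{lem:good} and~\ref{lem:step} are deterministic and use no other lemma.

\subsection{Additional Definitions and Lemmas}

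We quote two results.

\emph{Matrix Bernstein inequality} \cite[Theorem 1.6]{Tropp}. Let $Z_a$ be independent centered $d_1\times d_2$ random matrices with $\|Z_a\|\le b$. Suppose that $\sum\EE Z_aZ_a^*$ and $\sum\EE Z_a^*Z_a$ have norm at most $v$. Then
\[
\mathbb P\Big\{\Big\|\sum Z_a\Big\|\ge u\Big\}\le(d_1+d_2)\exp\Big(\frac{-u^2/2}{v+bu/3}\Big).
\]
We always have $d_1+d_2\le4kd$. Hence $\|\sum Z_a\|\lesssim\sqrt{v\lambda}+b\lambda$ with probability at least $1-(kd)^{-10}$. Integrating the tail gives the same bound for $(\EE\|\sum Z_a\|^2)^{1/2}$.

\emph{Davis--Kahan theorem} \cite{DK}. Let $F$ and $F'$ project onto the $s$ leading eigenvectors of symmetric matrices $H$ and $H'$. If the $s$-th largest eigenvalue of $H'$ exceeds the $(s+1)$-th largest of $H$ by at least $g>0$, then
\[
\|F-F'\|\le\|H-H'\|/g,\qquad \|F-F'\|_F\le\sqrt2\,\|(H-H')F'\|_F/g .
\]

Throughout the Appendix, $\rho$ and $\Lambda\ge\sigma$ are numbers such that
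\begin{align}
\row{\cU},\ \row{\cV}&\le\rho, & \row{\cN},\ \row{\cN^\dagger}&\le\rho\sigma,\label{eq:H1}\\
\row{\cT},\ \row{\cT^\dagger}&\le\rho\Lambda, & \|\cT\|_\infty&\le\rho^2\Lambda.\label{eq:H2}
\end{align}
Only the initialization uses \eqref{eq:H2}. Both conditions are invariant under transposition. So everything below also applies to $\cT^\dagger$, with $\cU$ and $\cV$ exchanged.

\begin{definition}
An orthonormal $\cX\in\RR^{m\times r\times k}$ is \emph{good, with error $\cE$}, if it has the same span as $\cU\Theta+\cE$, where
\[
\cU^\dagger\cE=0,\qquad\|\cE\|\le\sigma,\qquad\row{\cE}\le3\rho\sigma .
\]
For right factors, replace $\cU$ by $\cV$.
\end{definition}

Suppose that an orthonormal $\cX$ has the same span as $\cU+\cS$, where $\cU^\dagger\cS=0$ and $\|\cS\|\le1$. Then
\begin{equation}\label{eq:K}
\cU+\cS=\cX\cK\qquad\text{with}\qquad\|\cK\|\le\sqrt2,\quad\|\cK^{-1}\|\le1,
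\end{equation}
because $\cK^\dagger\cK=\cI+\cS^\dagger\cS$. This applies to a good $\cX$ with $\cS=\cE\Theta^{-1}$.

\begin{lemma}\label{lem:good}
Let $\cX$ be good with error $\cE$, and let $\cR=(\cI-\cX\cX^\dagger)\cT$. Then
\begin{gather*}
\row{\cX}\le4\rho,\qquad\|\cR\|\le2\sigma,\qquad\row{\cR}\le12\rho\sigma,\qquad\row{\cR^\dagger}\le2\rho\sigma,\\
\|\cR\|_F\le\|\cE\|_F+\|\cN\|_F,\qquad\|\cX\cX^\dagger\cT-\cM\|_F\le2\|\cE\|_F .
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from $\cX=(\cU+\cE\Theta^{-1})\cK^{-1}$. Put $\cD=\cN-\cE\cV^\dagger$. Since $\cT=(\cU\Theta+\cE)\cV^\dagger+\cD$, we have $\cR=(\cI-\cX\cX^\dagger)\cD$. The four bounds on $\cR$ now follow from
\[
\|\cD\|\le2\sigma,\quad\row{\cD}\le4\rho\sigma,\quad\row{\cD^\dagger}\le2\rho\sigma,\quad\|\cD\|_F\le\|\cE\|_F+\|\cN\|_F .
\]
Finally, $\cX\cX^\dagger\cT-\cM=\cX\cX^\dagger\cN+(\cI-\cX\cX^\dagger)\cE\cV^\dagger$. Both terms have Frobenius norm at most $\|\cE\|_F$, the first because $\cN^\dagger\cX=\cN^\dagger\cE\Theta^{-1}\cK^{-1}$.
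\end{proof}

\subsection{Proof of Theorem 1}

\begin{theorem}\label{thm:general}
Assume \eqref{eq:H1} and \eqref{eq:H2}. Let $0<\epsilon<1$, $\mu_0\ge16d\rho^2$ and $L\ge1+\gamma^{-1}\log(6/\epsilon)$. If
\begin{equation}\label{eq:pgen}
p\ge C\,\frac{\rho^2\lambda}{\gamma^2}\left(\frac{\Lambda^2}{\sigma^2}+Lr\lambda+\frac{L\|\cN\|_F^2}{\epsilon^2\|\cT\|_F^2}\right),
\end{equation}
then $\|\widehat\cX\widehat\cY^\dagger-\cM\|_F\le\epsilon\|\cT\|_F$ with probability at least $1-2L/d^2$.
\end{theorem}

\begin{proof}
Set
\[
\delta=\min\Big\{\frac\gamma8,\ \frac{\gamma\epsilon\|\cT\|_F}{26\|\cN\|_F}\Big\}.
\]
The set $\Omega_0$ has rate at least $p/2$, and each least squares problem has rate $q\ge p/(4Lt)$, where $t\lesssim\lambda$. So \eqref{eq:pgen} supplies the rates required by Lemmas~\ref{lem:init} and~\ref{lem:ls}. We use the former once and the latter $2L-1$ times, each time conditionally on the past. The total failure probability is at most $2L/d^2$.

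By Lemma~\ref{lem:init}, $\cX_0$ is good. Its error has Frobenius norm at most $\sqrt r\,\sigma\le\|\cT\|_F$.

Suppose that the current iterate $\cX$ is good with error $\cE$. By Lemmas~\ref{lem:ls} and~\ref{lem:good}, MedianLS returns $\cT^\dagger\cX+\cG$ with
\[
\|\cG\|\le\gamma\sigma/6,\qquad\row{\cG}\le2\delta\rho\sigma\le\rho\sigma/2,\qquad\|\cG\|_F\le\delta(\|\cE\|_F+\|\cN\|_F).
\]
By Lemma~\ref{lem:step}, its orthonormal factor is good, with some error $\cE'$. The coherence of this factor is at most $16d\rho^2\le\mu_0$, so SmoothQR returns it unchanged. Since $\sigma\|\cE\Theta^{-1}\|_F\le\|\cE\|_F$ and $\sqrt2\,\delta\le\gamma/4$, the same lemma gives
\[
\|\cE'\|_F\le\frac{1-3\gamma/4}{1-\gamma/4}\|\cE\|_F+2\delta\|\cN\|_F
\le\Big(1-\frac\gamma2\Big)\|\cE\|_F+2\delta\|\cN\|_F .
\]

After $2(L-1)$ updates, the error $\cE$ of $\widehat\cX$ therefore satisfies $\|\cE\|_F\le\frac\epsilon6\|\cT\|_F+\frac{4\delta}\gamma\|\cN\|_F$. The last call returns $\widehat\cY=\cT^\dagger\widehat\cX+\cG$, and Lemma~\ref{lem:good} yields
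\[
\|\widehat\cX\widehat\cY^\dagger-\cM\|_F\le2\|\cE\|_F+\|\cG\|_F
\le\frac\epsilon2\|\cT\|_F+\frac{13\delta}{\gamma}\|\cN\|_F\le\epsilon\|\cT\|_F .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho^2=\mu r\|\cT\|_F^2/(d\sigma^2)$ and $\Lambda=\sigma$. Since $\sigma\le\|\cT\|_F$, flatness gives \eqref{eq:H2}. The identities $\cU=\cT\cV\Theta^{-1}$ and $\cN=\cT(\cI-\cV\cV^\dagger)$, and their analogues for $\cT^\dagger$, then give \eqref{eq:H1}. Up to a constant, the right side of \eqref{eq:pgen} is at most
\[
\frac{\mu r\lambda L}{\gamma^2\sigma^2d}\left(r\lambda\|\cT\|_F^2+\|\cN\|_F^2/\epsilon^2\right).
\]
As $\|\cT\|_F^2=\|\cM\|_F^2+\|\cN\|_F^2$ and $L\lesssim\gamma^{-1}\log(d/\epsilon)$, condition \eqref{eq:p} implies \eqref{eq:pgen}.
\end{proof}

\subsection{Initialization}

We show that the spectral estimate is itself the result of a noisy power step.

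\begin{lemma}\label{lem:init}
Let $\Omega_0$ have rate $p_0\ge C\rho^2\lambda\Lambda^2/(\gamma\sigma)^2$. Put $\cW=p_0^{-1}\cP_{\Omega_0}(\cT)-\cT$ and $\eta=\gamma\sigma/100$. With probability at least $1-d^{-2}$, we have $\|\cW\|\le\eta$ and the tensor $\cA$ of the $r$ leading left singular slices of $\cT+\cW$ is good. If $\mu_0\ge16d\rho^2$, then $\cX_0$ has the same span as $\cA$.
\end{lemma}

\begin{proof}
Write $\breve\cZ=\left[\begin{smallmatrix}0&\cZ\\\cZ^\dagger&0\end{smallmatrix}\right]$. Let $\cH=\cH^\dagger$ have norm at most $\eta$. By Weyl's inequality, each Fourier slice of $\breve\cT+\cH$ has $r$ eigenvalues that are at least $\sigma-\eta$, and the rest are at most $(1-\gamma)\sigma+\eta$. Let $\cF(\cH)$ project onto the eigenvectors of the former, and set $\cF(\cH)=0$ if $\|\cH\|>\eta$. For any two perturbations of norm at most $\eta$, Davis--Kahan applies to the circular matrices with $s=rk$ and $g=98\eta$.

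For $i\le m+n$, let $\dot e_i$ be the $i$-th lateral slice of $\cI$. Let $\breve\cW_i$ be $\breve\cW$ with its $i$-th horizontal and lateral slices set to zero, so that $\|\breve\cW_i\|\le\|\cW\|$. Put $\cF=\cF(\breve\cW)$ and $\cF_i=\cF(\breve\cW_i)$.

\emph{Concentration.} Each entry of $\cW$ contributes to $W^c$ an independent multiple of a permutation matrix in one block. By \eqref{eq:H2}, Bernstein's inequality applies with $v=\rho^2\Lambda^2/p_0$ and $b=\rho^2\Lambda/p_0$.

Next, the entries of the slice $\dot e_i^\dagger\breve\cW$ are independent of each other and of $\cF_i$. Given $\cF_i$, the first row of $(\dot e_i^\dagger\breve\cW\cF_i)^c$ is the sum of these entries times rows of $F_i^c$. Bernstein's inequality applies to it with parameters $v\row{\cF_i}^2$ and $b\row{\cF_i}$. So, except with probability $(2d+1)(kd)^{-10}\le d^{-2}$,
\begin{equation}\label{eq:conc}
\|\cW\|\le\eta,\qquad\|\dot e_i^\dagger\breve\cW\cF_i\|_F\le\eta\row{\cF_i}\quad\text{for all }i.
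\end{equation}

\emph{Leaving one slice out.} Let $\alpha=\row{\cF}$ and $\beta_i=\|\cF-\cF_i\|_F$, so that $\row{\cF_i}\le\alpha+\beta_i$. We have $\breve\cW-\breve\cW_i=\dot e_i\dot e_i^\dagger\breve\cW+\breve\cW\dot e_i\dot e_i^\dagger$. Hence \eqref{eq:conc} and Davis--Kahan give $\beta_i\le2\sqrt2(\alpha+\beta_i)/98$, and so $\beta_i\le\alpha$. Therefore
\[
\row{\breve\cW\cF}\le\max_i\big(\eta(\alpha+\beta_i)+\eta\beta_i\big)\le3\eta\alpha .
\]

Let $\cA\Sigma\cB^\dagger$ be the truncated t-SVD of $\cT+\cW$, and let $\cQ=2^{-1/2}\left[\begin{smallmatrix}\cA\\\cB\end{smallmatrix}\right]$. Then $\cF=\cQ\cQ^\dagger$, $\row{\cQ}=\alpha$ and $\|\Sigma^{-1}\|\le1/(\sigma-\eta)$. The eigenvalue equation reads
\[
\cQ=\breve\cM\cQ\Sigma^{-1}+(\breve\cN+\breve\cW)\cQ\Sigma^{-1}.
\]
The second term has spectral norm at most $1$, so the first has spectral norm at most $2$. The first term lies in the span of $\mathrm{diag}(\cU,\cV)$, so its $(2,\infty)$ norm is at most $2\rho$. Thus
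\[
\alpha\le2\rho+\frac{\rho\sigma+3\eta\alpha}{\sigma-\eta},
\]
which gives $\alpha\le4\rho$. In particular $\row{\cW\cB}\le3\sqrt2\,\eta\alpha\le\rho\sigma/2$.

\emph{The power step.} Davis--Kahan gives $\|\cF-\cF(0)\|\le1/98$. The lower right block shows that $\|\cB\cB^\dagger-\cV\cV^\dagger\|\le1/49$. So $\cB$ has the same span as $\cV+\cS$, where $\cS=(\cI-\cV\cV^\dagger)\cB(\cV^\dagger\cB)^{-1}$ has norm at most $1$. Since
\[
\cA\Sigma=\cT\cB+\cW\cB ,
\]
Lemma~\ref{lem:step}, applied to $\cT^\dagger$ with $\cG=\cW\cB$, shows that $\cA$ is good.

By Lemma~\ref{lem:good}, every tube of every rotation of $\cA$ has norm at most $4\rho\le\sqrt{8\mu_0(\log d)/d}$. Hence no tube is rescaled.
\end{proof}

\subsection{Tensor Least Squares Minimization}

\begin{lemma}\label{lem:ls}
Fix a good $\cX$ and a number $\delta>0$, and let $\cR=(\cI-\cX\cX^\dagger)\cT$. Suppose that the $t$ sets in MedianLS have rate $q\ge C\rho^2(r\lambda/\gamma^2+1/\delta^2)$. With probability at least $1-d^{-2}$, all $t$ minimizers are unique and the output is $\cT^\dagger\cX+\cG$, where
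\[
\|\cG\|\le\gamma\sigma/6,\qquad\|\cG(j,:,:)\|_F\le\delta\|\cR(:,j,:)\|_F\quad\text{for all }j .
\]
\end{lemma}

\begin{proof}
Write $X=X^c$ and $R=R^c$, so that $X^\top X=I$ and $X^\top R=0$. Let $P$ be an $mk\times mk$ diagonal matrix with independent diagonal entries, equal to $1/q$ with probability $q$ and to $0$ otherwise. Put
\[
B=X^\top PX,\qquad A=\begin{cases}B^{-1}X^\top P&\text{if }B\succeq I/2,\\0&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:good}, the matrix $Q=[X\ \ R/\sigma]$ has norm at most $3$ and rows of norm at most $13\rho$. So $Q^\top(P-I)Q$ is a Bernstein sum with $v,b\lesssim\rho^2/q$. It contains $B-I$ and $X^\top PR/\sigma$ as submatrices. Therefore
\begin{equation}\label{eq:AR}
\mathbb P\{B\not\succeq I/2\}\le(kd)^{-10},\qquad
\EE\|AR\|^2\le4\,\EE\|X^\top PR\|^2\lesssim\lambda\rho^2\sigma^2/q .
\end{equation}

Each least squares problem separates into one regression with design $X$ for each lateral slice of $\cT$. Each regression has its own copy of $P$. Let $z_j\in\RR^{mk}$ list the tubes of $\cR(:,j,:)$. When $B\succeq I/2$, the normal equations show that the solution is unique and that the $j$-th lateral slice of $\cY^\dagger-\cX^\dagger\cT$ is $Az_j$.

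\emph{Second moments.} The Fourier coefficient at frequency $f$ of the $s$-th tube of $Az_j$ is $w_{sf}^*Az_j$, where $w_{sf}=e_s\otimes(e^{2\pi\mathrm if\kappa/k})_{\kappa=0}^{k-1}$ has squared norm $k$. Let $v_{jsf}=\EE|w_{sf}^*Az_j|^2$. By Parseval's identity, $X^\top z_j=0$ and independence,
\begin{equation}\label{eq:rows}
\frac1k\sum_{s,f}v_{jsf}=\EE\|Az_j\|^2\le4\,\EE\|X^\top(P-I)z_j\|^2\le\frac{64\rho^2}q\|z_j\|^2 .
\end{equation}

To sum over $j$ instead, let $\Pi$ shift every tube cyclically by one place, in $\RR^{mk}$ or in $\RR^{rk}$. Then $X\Pi=\Pi X$, and $\Pi P\Pi^\top$ has the law of $P$. Hence $A\Pi^\tau$ has the law of $\Pi^\tau A$. Since $w_{sf}$ is an eigenvector of the orthogonal matrix $\Pi$, it follows that
\[
v_{jsf}=\EE|w_{sf}^*A\Pi^\tau z_j|^2\qquad\text{for }\tau=0,\dots,k-1.
\]
The vectors $\Pi^\tau z_j$ are exactly the columns of $R$. Averaging over $\tau$ and using \eqref{eq:AR}, we obtain
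\begin{equation}\label{eq:freq}
\sum_jv_{jsf}=\frac1k\,\EE\|w_{sf}^*AR\|^2\le\EE\|AR\|^2\lesssim\lambda\rho^2\sigma^2/q .
\end{equation}

\emph{The median.} By Markov's inequality, a copy of $w_{sf}^*Az_j$ exceeds $8\sqrt{v_{jsf}}$ in modulus with probability at most $1/64$. The probability that at least half of the $t$ independent copies do so is at most $2^t64^{-t/2}\le(kd)^{-6}$. Otherwise the medians of the real and imaginary parts are both at most $8\sqrt{v_{jsf}}$ in modulus.

The median commutes with translations. So, except with probability $nt(kd)^{-10}+nrk(kd)^{-6}\le d^{-2}$, every copy of $B$ satisfies $B\succeq I/2$ and
\[
|\widetilde G_f(j,s)|^2\le128\,v_{jsf}\qquad\text{for all }j,s,f .
\]
Summing over $s$ and $f$ with \eqref{eq:rows} gives the bound on the slices. Summing over $j$ and $s$ with \eqref{eq:freq} gives $\|\widetilde G_f\|_F^2\lesssim r\lambda\rho^2\sigma^2/q$ for every $f$, and hence the spectral bound.
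\end{proof}

\begin{remark}\label{rem:median}
Suppose that the median is taken in the original domain, which makes no difference if $k=1$. The last step, applied to the coordinates of $Az_j$, still gives the bound on the slices. Hence
\[
\|\cG\|\le\sqrt k\,\|\cG\|_F\le\sqrt k\,\delta(\sqrt r\,\sigma+\|\cN\|_F).
\]
After decreasing $\delta$, Theorem~\ref{thm:general} holds with $r\lambda$ replaced by $r\lambda+k(r+\|\cN\|_F^2/\sigma^2)$ in \eqref{eq:pgen}.

This median really can concentrate its error in one frequency. Let $r=n=1$, $k=m^2$ and $q=1/64$. Let $\cX$ have first frontal slice $m^{-1/2}\mathbf 1$ and no other nonzero entries. Let $\cR(:,1,\kappa)=e_{\theta_\kappa}-\mathbf 1/m$, with independent uniform indices $\theta_\kappa$. A regression that sees some entry of this fiber but misses $\theta_\kappa$ has error $-m^{-1/2}$ at $\kappa$. For large $m$, with high probability all $k$ medians take this value. Then $\|\cG\|=m^{3/2}$, although Bernstein's inequality gives $\|\cR\|\lesssim m\sqrt{\log m}$.
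\end{remark}

\subsection{Convergence and Incoherence of the Noisy Power Step}

\begin{lemma}\label{lem:step}
Let $\cX$ be orthonormal with the same span as $\cU+\cS$, where $\cU^\dagger\cS=0$ and $\|\cS\|\le1$. Let $\cY=\cT^\dagger\cX+\cG$, where $\|\cG\|\le\gamma\sigma/6$ and $\row{\cG}\le\rho\sigma/2$. Then $\mathrm{QR}(\cY)$ is good, with an error $\cE'$ that satisfies
\[
\|\cE'\|_F\le\frac{(1-\gamma)\sigma\|\cS\|_F+\sqrt2\,\|\cG\|_F}{1-\gamma/4}.
\]
\end{lemma}

\begin{proof}
Take $\cK$ from \eqref{eq:K} and put $\cH=\cG\cK$. Then $\|\cH\|\le\gamma\sigma/4$, $\row{\cH}\le\rho\sigma$, and
\[
\cY\cK=\cV\Theta+\cN^\dagger\cS+\cH .
\]
The tensor $\cJ=(\cI+\Theta^{-1}\cV^\dagger\cH)^{-1}$ exists and has norm at most $(1-\gamma/4)^{-1}\le4/3$. Multiplying by it gives
\[
\cY\cK\cJ=\cV\Theta+\cE',\qquad \cE'=\big(\cN^\dagger\cS+(\cI-\cV\cV^\dagger)\cH\big)\cJ .
\]
Here $\cV^\dagger\cE'=0$. So every Fourier slice of $\cY$ has rank $r$, and $\mathrm{QR}(\cY)$ has the same span as $\cV\Theta+\cE'$. The Frobenius bound is immediate from the formula for $\cE'$, and so are
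\[
\|\cE'\|\le\frac{(1-\gamma)\sigma+\gamma\sigma/4}{1-\gamma/4}\le\sigma,\qquad
\row{\cE'}\le\frac43\Big(\rho\sigma+\rho\sigma+\frac{\rho\sigma}4\Big)=3\rho\sigma .\qedhere
\]
\end{proof}

This completes the proof of Theorems~\ref{thm:main} and~\ref{thm:general}.

\subsection{Proof of Proposition 1}

Let $u\in\RR^n$ be a unit vector with $u_1=u_2=0$ and all other entries equal. Let $h=n/2$, and define $\cT_{a,b}$ by its Fourier slices:
\[
\widetilde T_0=a\,e_1e_1^\top,\qquad\widetilde T_h=e_1e_1^\top+b\,e_2e_2^\top,\qquad\widetilde T_f=n^{1/4}uu^\top\quad(f\ne0,h).
\]
Fix $a=n^{3/8}$ and take $\cT=\cT_{a,2}$. Its noise $\cN$ is the term $e_1e_1^\top$ at frequency $h$. Thus $\sigma=2$, $\gamma=\frac12$, $\mu(\cU)=\mu(\cV)=1$, and \eqref{eq:noise} holds with $\mu_N=1$. Also $\|\cT\|_F^2\sim\sqrt n$ and $\|\cN\|_F^2=1/n$. The claimed rate is therefore of order $n^{-1/2}\log^4n$. All events below have probability $1-o(1)$.

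\emph{The start misses $e_2$.} Lemma~\ref{lem:init} applies to $\cT_{1,0}$ with $\sigma=\gamma=1$, $\rho^2=2/n$ and $\Lambda=n^{1/4}$. Sample $\cT$ and $\cT_{1,0}$ on the same $\Omega_0$. The sampled Fourier slices are block diagonal, with blocks $\{1\}$, $\{2\}$ and $\{3,\dots,n\}$. They agree on the third block, where the sampling error is at most $1/100$.

For $\cT$, Bernstein's inequality bounds the sampling error at all frequencies by $o(1)$ in the second block and by $n^{1/8+o(1)}$ in the first. At frequency $h$, the error in the first block is a real sum of independent centered terms of size $o(1)$, with variance $n^{1/4+o(1)}$. By the central limit theorem its modulus exceeds $4$.

Consequently the two sampled tensors have the same leading left singular vectors. These are $e_1$ at frequencies $0$ and $h$, and the leading vector of the third block elsewhere. So $\cX_0$ is good for $\cT_{1,0}$, its error vanishes at frequency $0$, and its second horizontal slice is zero. It is therefore also good for $\cT_{a,0}$, with the same $\sigma$, $\gamma$ and $\rho$.

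\emph{The iteration never finds $e_2$.} Run the iteration on $\cT_{a,0}$ from $\cX_0$. The induction in the proof of Theorem~\ref{thm:general} does not use \eqref{eq:H2}. It shows that all minimizers are unique and that no smoothing occurs. The second horizontal and lateral slices of $\cT_{a,0}$ are zero, so the second horizontal slice of every iterate is zero.

Now $\cT-\cT_{a,0}$ is supported on the tube $(2,2)$. At such iterates, the least squares objectives for the two tensors differ by a constant, so the two runs coincide. The output for $\cT$ thus vanishes on the tube $(2,2)$, where $\cM$ has norm $2/\sqrt n$. This exceeds $\frac32\epsilon\|\cT\|_F=(\frac32+o(1))/\sqrt n$. \hfill$\square$

\end{document}
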